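# Regret Rates of Online Set Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In online set learning, a learner repeatedly proposes a set of items and is scored by its precision and recall against an unknown target set. Each round reveals either a random item of the target or the label of a random proposed item. For classes of VC dimension $d$, Cohen, Mansour, Moran and Shao (2026) proved regret $O(d\log^2T)$ in the realizable setting and $\tilde O(d^{1/4}T^{3/4})$ in the agnostic setting. They asked whether the logarithms can be removed from the first bound, and whether the second can be improved to $\sqrt{dT}$.

We determine both rates for the expected regret. The realizable rate is $\Theta(d\log(1+T/d))$, so exactly one logarithm can be removed. The agnostic rate is $\tilde\Theta(\sqrt T+d^{3/5}T^{2/5})$. Thus $\sqrt{dT}$ is attainable up to logarithmic factors, and for large $d$ it can be beaten by a polynomial factor.

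## 1 Introduction

Many prediction tasks call for a set. A recommender should list the films that a user likes, and a security system should flag the malicious addresses. Such a list is judged by its precision, the fraction of listed items that are correct, and by its recall, the fraction of correct items that are listed. The correct list is rarely revealed. Instead, a user searches for one film, or an analyst inspects one flagged address.

Cohen et al. (2026) model this as an online problem, in which a fair coin decides which kind of feedback arrives. They show that a class is learnable if and only if its VC dimension is finite, and they leave the quantitative question open:

> **What is the optimal regret of online set learning?**

The difficulty is that a random target item evaluates the recall of every set at once, whereas precision feedback concerns only the set that was played.

Our starting point comes from strategic classification. Cohen et al. (2024a) learn an unknown manipulation graph from one random neighbor per vertex. Such data reveal missing arcs but never spurious ones. They overcome this by using size: if a candidate is no larger than the truth, then its spurious part is no larger than its missing part.

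We apply this idea to differences between sets. In the realizable setting, we apply it to the part of the target that the current prediction misses. In the agnostic setting, we treat the sizes of the target and of the best hypothesis as a separate unknown, which carries only $O(\log T)$ bits. Given these sizes, every difference in precision is a multiple of a difference in recall.

### 1.1 Results Overview

**Realizable Setting.** An explicit algorithm has expected regret $O(d\log(1+T/d))$ (Theorem 1). This is optimal for some classes of VC dimension $d$ (Theorem 2).

**Agnostic Setting.** Every class of VC dimension $d$ admits expected regret $O((\sqrt T+d^{3/5}T^{2/5})\log^2T)$ (Theorem 3). Both terms are necessary, even for randomized improper learners (Theorem 4). For example, at $d=\sqrt T$ the optimal regret is $\tilde\Theta(T^{7/10})$, while $\sqrt{dT}=T^{3/4}$ and the previous bound is $\tilde O(T^{7/8})$.

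| Setting | Cohen et al. (2026) | Upper bound | Lower bound |
|---|---|---|---|
| Realizable | $O(d\log^2T)$, $\Omega(d)$ | $O(d\log(1+T/d))$ (Thm 1) | $\Omega(d\log(1+T/d))$ (Thm 2) |
| Agnostic | $\tilde O(d^{1/4}T^{3/4})$, $\Omega(d)$ | $\tilde O(\sqrt T+d^{3/5}T^{2/5})$ (Thm 3) | $\Omega(\sqrt T+d^{3/5}T^{2/5})$ (Thm 4) |

*Table 1: Worst-case expected regret for $1\le d\le T$.*

### 1.2 Related work

The closest work is Cohen et al. (2026). Their realizable learner plays the smallest hypothesis containing all observed target items. Their agnostic learner estimates the size of the target and uses it to convert recall estimates into precision estimates. Its regret improves to $\tilde O(\sqrt{dT})$ when the best reward exceeds $1/2$ by a constant. They also show that proper learners can suffer linear regret. Cohen et al. (2024b) study a PAC model with input-dependent sets and recall feedback only.

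Several of our tools are borrowed. Charging regret to information gain is due to Russo and Van Roy (2016). Bubeck et al. (2015) and Lattimore and Szepesvári (2019) combine it with the minimax theorem. We use an additive Hellinger form, as in Foster et al. (2021), and exploit small losses, as in Bubeck and Sellke (2020). Averaging over level sets goes back to Lovász (1983), and our use resembles the densest-subgraph rounding of Charikar (2000). Combining two distant near-optimal hypotheses is the principle behind the star algorithm of Audibert (2007). Removing a logarithm by learning within the previous error region is related to Simon (2015).

## 2 Model

### 2.1 Online Set Learning

The learner knows a finite set $X$, a class $\mathcal H\subseteq2^X$ of VC dimension at most $d$, and the horizon $T\ge2$, where $1\le d\le T$. A nonempty target $S\subseteq X$ of size $s$ is fixed and unknown. The recall and precision of $M\subseteq X$ are
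$$r(M)=\frac{|M\cap S|}{s},\qquad p(M)=\frac{|M\cap S|}{|M|},$$
with $p(\emptyset)=1$, as in Cohen et al. (2026). The reward is $g(M)=(r(M)+p(M))/2$.

**Protocol 1.** In each round $t=1,\dots,T$:

1. The learner plays any set $M_t\subseteq X$.
2. With probability $1/2$, it sees a uniformly random item of $S$, called a *recall item*.
3. Otherwise, it sees a uniformly random item of $M_t$ and whether that item lies in $S$. It sees nothing if $M_t=\emptyset$.

### 2.2 Regret

The regret is
$$\mathrm{Reg}_T=T\max_{N\in\mathcal H}g(N)-\sum_{t=1}^Tg(M_t).$$
The *realizable* setting assumes $S\in\mathcal H$, and the *agnostic* setting allows any $S$. We often work with the *gain*
$$G(M)=2g(M)-1=r(M)-(1-p(M)).$$
It satisfies $G(\emptyset)=0$ and $G\le\min(r,p)$. The letter $C$ denotes absolute constants that may change between occurrences.

## 3 Highlights of the Main Results

### 3.1 Learning in the Realizable Setting

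The algorithm starts from $A_0=\emptyset$. Epoch $j=0,1,\dots$ lasts $t_j=16d\cdot2^j$ rounds.

- *Prediction:* Play $A_j$ throughout the epoch.
- *Update inside $A_j$:* The epoch's precision feedback is a uniform labeled sample of $A_j$. Run the one-inclusion predictor on it, and let $A^{\rm in}\subseteq A_j$ be the items predicted positive.
- *Update outside $A_j$:* Let $A^{\rm out}$ be a **smallest** set in $\{N\setminus A_j:N\in\mathcal H\}$ containing all of the epoch's recall items that fall outside $A_j$. Set $A_{j+1}=A^{\rm in}\cup A^{\rm out}$.

**Theorem 1.** *For every $S\in\mathcal H$, this algorithm has $\mathbb E[\mathrm{Reg}_T]=O(d\log(1+T/d))$.*

*Proof sketch.* Suppose $A_j$ misses a fraction $y$ of the target. The size rule then works on a target of size $ys$ with about $yt_j/2$ samples. Its error relative to $s$ is $O(\sqrt{yd/t_j})\le y/8+O(d/t_j)$. The error therefore contracts to $O(d/t_j)$, and each epoch costs $O(d)$. ∎

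The remaining logarithm is necessary.

**Theorem 2.** *For all $d\le T$, there is a class of VC dimension $d$ on which every learner has $\mathbb E[\mathrm{Reg}_T]\ge\frac d{24}\ln(1+T/d)$ for some $S\in\mathcal H$.*

Both theorems are proved in Appendix B.

### 3.2 Learning in the Agnostic Setting

The usual $\sqrt{dT}$ lower bound relies on many distant hypotheses with nearly equal rewards. Here such hypotheses help the learner. Writing $\Gamma(M)=|M|\,G(M)$, we have
$$\Gamma(N\cup N')+\Gamma(N\cap N')=\Gamma(N)+\Gamma(N')+|N\setminus N'|\,r(N'\setminus N)+|N'\setminus N|\,r(N\setminus N').$$
So two equally good sets, each containing target items that the other lacks, are beaten by their union or by their intersection.

**Theorem 3.** *For every class of VC dimension at most $d$, there is a learner such that, for every $S$,*
$$\mathbb E[\mathrm{Reg}_T]=O\big((\sqrt T+d^{3/5}T^{2/5})\log^2T\big).$$

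*Proof sketch.* The size rule reduces $\mathcal H$ to a list of $T^{O(d)}$ sets. By the minimax theorem, we may assume a prior on $S$. Order the items by their posterior probability of belonging to the best set $N$. A version of the identity above shows that either $N$ is close to a prefix of this order, or the learner gains by playing another set.

Near the end of the prefix, we use precision feedback. Elsewhere, we use the sizes to convert precision into recall. Up to logarithms, each round then has regret $\varepsilon$, plus $\varepsilon^{-2/3}$ per bit learned about $N$, plus $\varepsilon^{-1}$ per bit learned about the sizes. The total is $\tilde O(\varepsilon T+d\varepsilon^{-2/3}+\varepsilon^{-1})$. ∎

Neither term can be improved beyond logarithmic factors.

**Theorem 4.** *For all $d\le T$, there is a class of VC dimension at most $d$ on which every learner has $\mathbb E[\mathrm{Reg}_T]=\Omega(\sqrt T+d^{3/5}T^{2/5})$ for some $S$.*

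*Proof sketch.* Choosing between two nested sets costs $\sqrt T$. For the second term, take $d$ groups of $K\approx(T/d)^{2/5}$ small blocks. One block per group lies inside $S$, and the others are slightly contaminated. The contamination is too weak for recall feedback to detect, but strong enough to make large unions unprofitable. Finding each clean block takes $\Omega(K)$ false positives. ∎

Both theorems are proved in Appendix C.

## 4 Discussion

We have determined the worst-case expected regret up to a constant in the realizable setting, and up to a factor $\log^2T$ in the agnostic setting. That factor remains open. Our guarantees are in expectation, whereas the upper bounds of Cohen et al. (2026) hold with high probability. The agnostic learner is the solution of a finite but very large zero-sum game, and we do not know an efficient learner with the same rate.

## References

- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.
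- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- S. Bubeck, M. Sellke. First-order Bayesian regret analysis of Thompson sampling. *ALT*, 2020.
- M. Charikar. Greedy approximation algorithms for finding dense components in a graph. *APPROX*, 2000.
- L. Cohen, Y. Mansour, S. Moran, H. Shao. Learnability gaps of strategic classification. arXiv:2402.19303, 2024a.
- L. Cohen, Y. Mansour, S. Moran, H. Shao. Probably approximately precision and recall learning. ar​Xiv:2411.13029, 2024b.
- L. Cohen, Y. Mansour, S. Moran, H. Shao. Online set learning from precision and recall feedback. arXiv:2605.09565, 2026.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
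- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combinatorial Theory A*, 1995.
- D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.
- T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- H. U. Simon. An almost optimal PAC algorithm. *COLT*, 2015.

## A Background

Let $\mathcal F$ be a family of VC dimension at most $d$. Let $P$ be a distribution, and let $\hat P$ be the empirical distribution of $k$ independent samples from $P$.

- **(F1)** We have $\mathbb E\sup_{F\in\mathcal F}|P(F)-\hat P(F)|\le C\sqrt{d/k}$.
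- **(F2)** Let $k\ge2$ and $\beta=Cd\ln k/k$. With probability at least $1-1/k$, every $F\in\mathcal F$ satisfies $P(F)\le2\hat P(F)+\beta$ and $\hat P(F)\le2P(F)+\beta$.
- **(F3)** The family $\mathcal F$ has at most $(k+1)^d$ traces on $k$ points. Adding all differences $F\setminus F'$ keeps the VC dimension $O(d)$.
- **(F4)** For $0<a\le1$, there is an $a$-cover of $\mathcal F$ of size at most $(C/a)^d$. This is a subfamily containing, for each $F\in\mathcal F$, a set $F'$ with $P(F\triangle F')\le a$ (Haussler, 1995).
- **(F5)** Given $k$ independent samples labeled by a member of $\mathcal F$, the one-inclusion predictor has expected error at most $d/(k+1)$ (Haussler et al., 1994).

For (F1)–(F3), see Boucheron et al. (2005). We also use $\mathrm{KL}(P\|P')\ge\sum_v(\sqrt{P(v)}-\sqrt{P'(v)})^2$, and $\mathbb E[1/(Z+1)]\le1/(ta)$ for $Z\sim\mathrm{Bin}(t,a)$.

## B Realizable Setting

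### B.1 Upper Bound

*Proof of Theorem 1.* Let $x_j=|A_j\triangle S|/s$. Both $1-r(A_j)$ and $1-p(A_j)$ are at most $|A_j\triangle S|/|A_j\cup S|\le x_j$. Hence epoch $j$ contributes regret at most $t_jx_j$.

Condition on $A_j$. The number of precision rounds is $\mathrm{Bin}(t_j,1/2)$, and $|A_j|\le s(1+x_j)$. By (F5) and $t_j\ge16d$,
$$\frac1s\,\mathbb E|A^{\rm in}\triangle(S\cap A_j)|\le\frac{2d}{t_j}(1+x_j)\le\frac{x_j}8+\frac{2d}{t_j}.$$

Let $S'=S\setminus A_j$ and $y=|S'|/s\le x_j$. The set $S'$ is a candidate for $A^{\rm out}$, so $|A^{\rm out}|\le|S'|$. Therefore
$$|A^{\rm out}\triangle S'|\le2|S'\setminus A^{\rm out}|.$$
If $y=0$, this is zero. Otherwise, $Z\sim\mathrm{Bin}(t_j,y/2)$ recall items fall outside $A_j$. Given $Z$, they are independent and uniform on $S'$, and $A^{\rm out}$ contains them all. By (F1) and Jensen's inequality,
$$\frac1s\,\mathbb E|A^{\rm out}\triangle S'|\le Cy\,\mathbb E\sqrt{\frac d{Z+1}}\le C\sqrt{\frac{yd}{t_j}}\le\frac{x_j}8+\frac{Cd}{t_j}.$$

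Adding the two bounds gives $t_{j+1}\mathbb Ex_{j+1}\le\frac12t_j\mathbb Ex_j+Cd$. Since $t_0x_0=16d$, every epoch costs $O(d)$. There are $O(\log(1+T/d))$ epochs. ∎

### B.2 Lower Bound

*Proof of Theorem 2.* Let $X=[d]\times[T]\times\{0,1\}$. For $k\in\{0,\dots,T\}^d$, let
$$S_k=\{(i,j,b):b=\mathbf 1(j\le k_i)\}.$$
These sets form a class of VC dimension $d$, and each has size $s=dT=|X|/2$. Draw $k$ uniformly, and let $R$ be the expected regret.

All targets have the same size, so the posterior is always uniform on a product of intervals. Let their cardinalities be $\ell_1,\dots,\ell_d$. Then $U=2\sum_i(\ell_i-1)\le2s$ items have undetermined membership. In copy $i$, their membership probabilities $f(v)$ take each value $c/\ell_i$, $0<c<\ell_i$, twice. Thus $\sum_v\min(f(v),1-f(v))\ge U/4$. The conditional expected regret $\rho$ of playing $M$ therefore satisfies
$$\rho\ge\frac{\mathbb E|M\triangle S|}{4s}\ge\frac U{16s}.$$

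A recall item carries information $\frac1s\sum_vf(v)\ln(1/f(v))\le U/(2s)$. Precision feedback carries at most $\min(1,U/|M|)\ln2$. There are two cases.

- If $|M|\ge s/2$, the average of these is at most $U/s\le16\rho$.
- If $|M|<s/2$, the average is at most $1$, while $\rho\ge1/4$.

Hence the total expected decrease in entropy is at most $16R$.

Since $U$ never increases, its final value has expectation at most $16sR/T=16dR$. By concavity, the expected final entropy is at most $d\ln(1+8R)$. It follows that $T+1\le(1+8R)\exp(16R/d)$, and so
$$1+T/d\le(1+8R/d)\exp(16R/d)\le\exp(24R/d).\qquad∎$$

## C Agnostic Setting

### C.1 Reduction to a Finite List

A family $\mathcal L$ of nonempty sets is a *$T$-list* if $\ln(1+|\mathcal L|)=O(d\ln T)$, its members have at most $T^3$ distinct sizes, and any two sizes are within a factor $T^5$.

**Lemma 5.** *Let $T\ge\max(d,64)$. From $\lceil T/4\rceil$ recall items one can construct a $T$-list $\mathcal L$ such that, with probability at least $1-4/T$,*
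$$\max_{\mathcal L\cup\{\emptyset\}}G\ \ge\ \max_{\mathcal H}G-O(d\ln T/T).$$

*Proof.* Let $\hat r$ be the empirical recall. Take $\beta=Cd\ln T/T\ge1/T$ large enough for (F2) to apply to $\mathcal H$ together with its differences. Construct the list as follows.

1. For each trace of $\mathcal H$ on the sample, choose a smallest hypothesis $A$ with that trace.
2. For each such $A\neq\emptyset$, take a $T^{-3}$-cover of $\{N\cap A:N\in\mathcal H\}$ under the uniform distribution on $A$.
3. Pad each nonempty set in these covers until its size is $|X|$ or has the form $\lfloor(1+1/T)^j\rfloor$. This multiplies its size by at most $1+1/T$ and lowers its gain by at most $1/T$.
4. Let $a$ be the least size of a hypothesis with $\hat r\ge2\beta$. Keep the sets with size in $[a/T^2,aT^3]$. If there is no such hypothesis, keep nothing.

By (F3) and (F4), this is a $T$-list. Assume the event in (F2). Let $N^\star$ be the best hypothesis, with recall $r$ and precision $p$. We may assume $G(N^\star)\ge5\beta$, so that $r,p\ge5\beta$ and $1-p\le r$. Then (F2) gives $\beta s/2\le a\le|N^\star|$, and hence $|N^\star|\le s/p\le2aT^2$.

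Let $A$ represent the trace of $N^\star$, and put $N^\circ=N^\star\cap A$. We have $|A|\le|N^\star|$ and $r(N^\star\setminus A)\le\beta$. Thus $r(N^\circ)\ge r-\beta$ and
$$1-p(N^\circ)\le\frac{|N^\star\setminus S|}{|N^\star|-\beta s}\le\frac{1-p}{1-\beta/r}\le1-p+2\beta.$$

Also $|N^\circ\cap S|\ge\frac45p|N^\star|\ge|N^\star|/T$. Some set in the cover therefore differs from $N^\circ$ in at most $|N^\circ\cap S|/T^2$ items, and its gain is at least $G(N^\circ)-3/T^2$. After padding, its size lies between $|N^\star|/T^2$ and $2|N^\star|$, so it is kept. ∎

**Proposition 6.** *Let $T\ge\max(d,64)$. For every $T$-list $\mathcal L$, some learner has expected regret $O((\sqrt T+d^{3/5}T^{2/5})\ln^2T)$ against $\mathcal L\cup\{\emptyset\}$, for every $S$.*

*Proof of Theorem 3.* Cut the horizon into epochs at the times $\lceil T/2^j\rceil$. Epochs shorter than $\max(d,64)$ cost $O(d)$ in total. Any other epoch, of length $t$, is preceded by at least $t$ rounds. These supply $\lceil t/4\rceil$ recall items except with probability $\exp(-t/8)$.

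Apply Lemma 5 and Proposition 6 with horizon $t$. The approximation and the failure events cost $O(d\ln t)$, so the epoch has expected regret $O((\sqrt t+d^{3/5}t^{2/5})\ln^2t)$. Summing over the geometrically growing epochs proves the theorem. ∎

### C.2 Learning from a List

Let $\sigma$ be the least power of $1+T^{-2}$ that is at least $s$. In Sections C.2 and C.3, we modify the game slightly. Recall is $|M\cap S|/\sigma$, and each recall item is replaced by a dummy symbol with probability $1-s/\sigma\le T^{-2}$. This changes any learner's expected regret by $O(1)$.

We define the following functions of $S$. If some member of $\mathcal L$ has gain at least $1/T$, let $N$ be the best member, and put
$$n=|N|,\qquad\theta=(N,\sigma),\qquad\xi=(n,\sigma).$$
Otherwise, put $N=\emptyset$ and $\theta=\xi=\bot$. Competing with $N$ suffices, up to an additive $1$.

If $\theta\ne\bot$, the recall and precision of $N$ are at least $1/T$, so $1/T\le n/\sigma\le T$. Hence, under any prior, the entropies satisfy $H(\xi)=O(\ln T)$ and $H(\theta)=O(d\ln T)$.

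**Lemma 7.** *Let $1/T\le\varepsilon\le1/4$ and $\eta=\varepsilon^{2/3}$. For every distribution of $S$, there is a random set $M$, independent of $S$, such that*
$$\mathbb E[G(N)-G(M)]\le C\Big(\varepsilon\ln^3T+\frac{I(\theta;\mathcal O)}\eta+\frac{I(\xi;\mathcal O)}\varepsilon\Big),$$
*where $\mathcal O$ consists of $M$ and one round of feedback.*

*Proof of Proposition 6.* Fix a prior, and apply Lemma 7 to the posterior in each round. By the chain rule, the Bayesian regret is
$$O\big(T\varepsilon\ln^3T+d\varepsilon^{-2/3}\ln T+\varepsilon^{-1}\ln T\big).$$
The choice $\varepsilon=\max\{1/(\sqrt T\ln T),\,(d/(T\ln^2T))^{3/5}\}$ gives the stated bound. There are finitely many targets and finitely many deterministic learners. The minimax theorem therefore gives one randomized learner that meets the bound for all $S$. ∎

### C.3 Proof of Lemma 7

**Notation.** For $v\in X$, let
$$f(v)=\mathbb P(v\in S),\qquad e(v)=1-f(v),\qquad q(v)=\mathbb E[\mathbf 1(v\in S)/\sigma].$$
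A function of items, applied to a set, denotes its sum over that set. The expected gain of a fixed nonempty set is $\bar G(M)=q(M)-e(M)/|M|$, and $\bar G(\emptyset)=0$. For $\alpha\in\{\theta,\xi\}$, let $f_\alpha,e_\alpha,q_\alpha,G_\alpha$ be the same quantities conditioned on $\alpha$.

When $\theta\ne\bot$, we have $q_\alpha=f_\alpha/\sigma\le1/\sigma$. Put $\psi_\alpha=q_\alpha-q+(e-e_\alpha)/n$, so that $G_\alpha(N)-\bar G(N)=\psi_\alpha(N)$. Given the sizes, differences in precision become differences in recall:
$$\psi_\theta-\psi_\xi=(1+\sigma/n)(q_\theta-q_\xi),\qquad\mathbb E[q_\theta\mid\xi]=q_\xi.\tag{1}$$

For the random set $M$ constructed below, let $\mu(v)=\mathbb E[\mathbf 1(v\in M)/|M|]$, with $0/0=0$. Define
$$D_\alpha(v)=\big(\sqrt{q_\alpha(v)}-\sqrt{q(v)}\big)^2+\mu(v)\Big[\big(\sqrt{f_\alpha(v)}-\sqrt{f(v)}\big)^2+\big(\sqrt{e_\alpha(v)}-\sqrt{e(v)}\big)^2\Big]$$
and $D_\alpha=\sum_vD_\alpha(v)$. The KL bound in Appendix A and the triangle inequality give
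$$\mathbb ED_\alpha\le2I(\alpha;\mathcal O),\qquad\sum_v\big(\sqrt{q_\theta(v)}-\sqrt{q_\xi(v)}\big)^2\le2D_\theta+2D_\xi.\tag{2}$$

For $a,b\ge0$ and $\lambda>0$, we use
$$a-b\le\lambda a+(\sqrt a-\sqrt b)^2/\lambda,\qquad a\le2b+2(\sqrt a-\sqrt b)^2.\tag{3}$$
We also use that $b\le a/4$ implies $(\sqrt a-\sqrt b)^2\ge a/4$.

**Level sets.** Let $\gamma=\max_{M\subseteq X}\bar G(M)\ge0$, and define
$$W(M)=|M|(\gamma-\bar G(M))=\sum_{v\in M}(\gamma+e(v))-\sum_{u,v\in M}q(u)\ \ge\ 0.$$
Let $Z$ be any random set, with marginals $\pi_v=\mathbb P(v\in Z)$. Subtracting the nonnegative quantity $\int_0^1W(\{v:\pi_v>x\})\,dx$ from $\mathbb EW(Z)$ cancels the linear terms. This gives
$$\mathbb EW(Z)\ge\sum_{u,v}q(u)\big[\min(\pi_u,\pi_v)-\mathbb P(u,v\in Z)\big].\tag{4}$$

**Scales.** A *scale* is an event $\{n_0\le n<2n_0,\ \sigma_0\le\sigma<2\sigma_0\}$, where $n_0$ and $\sigma_0$ are powers of two. The event $\theta\ne\bot$ is partitioned into $O(\ln^2T)$ scales.

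Fix a scale of probability $\omega>0$. Write $\mathbb E'$ and $\mathbb P'$ for expectation and probability restricted to it, without normalization. Put $m=n_0/\sigma_0$, so that $m/2<n/\sigma<2m$, and let
$$J=\varepsilon\ln T+\mathbb E'D_\theta/\eta+\mathbb E'D_\xi/\varepsilon.$$

An *exploration* is a measure on subsets of $X$ of total mass at most $\omega$. Its *cost* is the integral of $\gamma-\bar G$. For each scale, we will construct an exploration with
$$\mathbb E'[G_\theta(N)-\gamma]+\text{cost}\le CJ.\tag{5}$$
The law of $M$ is the sum of these explorations, with the remaining mass on a maximizer of $\bar G$. Then $\mathbb EG(M)$ equals $\gamma$ minus the total cost. The event $\theta=\bot$ contributes at most zero to $\mathbb E[G(N)-\gamma]$. Summing (5) and applying (2) therefore proves the lemma.

**Claim 1.** *If $m>1/16$, some exploration satisfies (5).*

*Proof.* Give each set $Z$ mass $\frac12\mathbb P'(N=Z)$. Then $\mu(v)\ge\nu(v)/(4n_0)$, where $\nu(v)=\mathbb P'(v\in N)$. Note that $\sigma/n\le32$. For each $\xi$ in the scale, define $\pi_v=\mathbb P(v\in N\mid\xi)$ and
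$$V=\sum_vq_\xi(v)\pi_v(1-\pi_v),\qquad h=\gamma-\mathbb E[\bar G(N)\mid\xi],$$
$$\Delta=\sum_v\pi_v\psi_\xi(v),\qquad F=\mathbb E[\psi_\theta(N)-\psi_\xi(N)\mid\xi].$$
The left side of (5) equals $\mathbb E'[F+\Delta-h/2]$.

*Bounding $F$.* By (1), we may replace $\mathbf 1(v\in N)$ in $F$ by $z=\mathbf 1(v\in N)-\pi_v$. For $|z|\le1$,
$$z(a-b)\le2|z|\sqrt b\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2\le\eta z^2b+2(\sqrt a-\sqrt b)^2/\eta.$$
Taking $a=q_\theta(v)$ and $b=q_\xi(v)$ gives $F\le33\eta V+C\,\mathbb E[D_\theta+D_\xi\mid\xi]/\eta$.

*Bounding $h$.* Suppose first that $V\ge2\sigma/n$. Since $\sum_v\pi_vq_\xi(v)\le1-V$, we have $\mathbb E[G_\xi(N)\mid\xi]\le\sigma/n-V\le-V/2$. As $\gamma\ge0$, this gives $h\ge\Delta+V/2$.

Suppose instead that $V<2\sigma/n$. Apply (4) conditionally on $\xi$. The size of $N$ is fixed, so $\sum_v\mathbb P(u,v\in N\mid\xi)=\sum_v\pi_u\pi_v$. Also $\min(\pi_u,\pi_v)-\pi_u\pi_v\ge\pi_u(1-\pi_u)\pi_v(1-\pi_v)$. Thus
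$$nh\ge\Big(\sum_uq(u)\pi_u(1-\pi_u)\Big)\Big(\sum_v\pi_v(1-\pi_v)\Big)\ge(V/2-D_\xi)_+\cdot\sigma V,$$
using (3) and $q_\xi\le1/\sigma$. Hence $h\ge V^3/4-D_\xi$.

In both cases, $\Delta-h/2\le\Delta_++D_\xi-V^3/8$. Since $33\eta V-V^3/8\le C\eta^{3/2}=C\varepsilon$, it remains to bound $\mathbb E'\Delta_+$.

*Bounding $\Delta_+$.* By (3), $\sum_v(q_\xi(v)-q(v))_+\le\varepsilon+D_\xi/\varepsilon$. The other part of $\psi_\xi(v)$ is $(f_\xi(v)-f(v))/n$. If $q_\xi(v)>4q(v)$, this is at most $32q_\xi(v)\le128D_\xi(v)$. Otherwise $f_\xi(v)\le4\sigma q(v)$, and for $\pi_v>0$, (3) gives
$$\frac{f_\xi(v)-f(v)}n\le\frac{\varepsilon f_\xi(v)}{n^2\mu(v)}+\frac{D_\xi(v)}\varepsilon\le\frac{C\varepsilon q(v)}{\nu(v)}+\frac{D_\xi(v)}\varepsilon.$$
Multiply by $\pi_v$, sum over $v$, and use $\mathbb E'\pi_v=\nu(v)$. This gives $\mathbb E'\Delta_+\le CJ$. ∎

**Claim 2.** *If $m\le1/16$, some exploration satisfies (5).*

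*Proof.* We have $G_\theta(N)\le n/\sigma<2m$. If $\gamma\ge2m$, no exploration is needed, so assume $\gamma<2m$. Let
$$Y=\{v:q(v)\ge1/(16\sigma_0)\},\qquad A=\{v\in Y:e(v)\le128m\}.$$
Then $|Y|\le16\sigma_0$. For $x\ge0$, the set $\{v:e(v)\le x\}$ has expected gain at most $\gamma$, so its $q$-mass is at most $x+\gamma$. Therefore
$$|\{v\in Y:e(v)\le x\}|\le16\sigma_0(x+\gamma),\qquad\text{and in particular }|A|\le Cn_0.\tag{6}$$

Define the random sets
$$N'=N\cap A,\qquad R=\{v\in N\setminus A:e_\theta(v)<4n/\sigma\}.$$
Put $\nu(v)=\mathbb P'(v\in N')$ and $\rho(v)=\mathbb P'(v\in R)$. The exploration has three parts.

- Draw $\theta$ from $\mathbb P'$, and play $N'$ with probability $|N'|/(2n)$. This costs $\frac12\mathbb E'[W(N')/n]$.
- Give $A$ mass $\varepsilon\omega$. This costs at most $2\varepsilon$.
- Give each singleton $\{v\}$, $v\in Y\setminus A$, mass $\rho(v)/(\sigma_0e(v))$. Since $\gamma<e(v)$, this costs at most $2\rho(Y)/\sigma_0$.

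The total mass is at most $\omega(1/2+\varepsilon+1/64)\le\omega$.

*Step 1: The set $R$ is small.* Every $v\in R$ has $e_\theta(v)<8m\le1/2$, so $q_\theta(v)>1/(4\sigma_0)$. If also $v\notin Y$, then $q(v)<q_\theta(v)/4$ and $D_\theta(v)\ge1/(16\sigma_0)$. Thus $|R\setminus Y|/\sigma_0\le16D_\theta$.

Every $v\in R\cap Y$ has $e_\theta(v)<e(v)/16$ and $\mu(v)\ge\rho(v)/(\sigma_0e(v))$. Split the event $v\in R\cap Y$ into three cases, and let $\rho_i(v)$ be the $\mathbb P'$-probability of case $i$.

1. Suppose $e(v)\le\sqrt\eta$. Then $\gamma\le\sqrt\eta$, and by (6) there are at most $32\sigma_0\sqrt\eta$ such items. Each has $\mathbb E'D_\theta(v)\ge\rho_1(v)^2/(4\sigma_0)$. Using $\rho_1\le\eta+\rho_1^2/\eta$, we get $\rho_1(Y)/\sigma_0\le CJ$.
2. Suppose $e(v)>\sqrt\eta$ and $e_\xi(v)\ge e(v)/4$. Then $f_\theta(v)-f_\xi(v)\ge\sqrt\eta/8$, so $(\sqrt{q_\theta(v)}-\sqrt{q_\xi(v)})^2\ge\eta/(512\sigma_0)$. By (2), $\rho_2(Y)/\sigma_0\le CJ$.
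3. Suppose $e(v)>\sqrt\eta$ and $e_\xi(v)<e(v)/4$. Then $\mathbb E'D_\xi(v)\ge\rho_3(v)^2/(4\sigma_0)$. Using $\rho_3\le\varepsilon+\rho_3^2/\varepsilon$ and $|Y|\le16\sigma_0$, we get $\rho_3(Y)/\sigma_0\le CJ$.

Hence both $\mathbb E'|R|/\sigma_0$ and the cost of the singletons are at most $CJ$.

*Step 2: Restricting to $A$.* Expanding the definitions and using $\gamma\ge0$,
$$G_\theta(N)-\gamma+\frac{W(N')}n\le\psi_\theta(N')+q_\theta(N\setminus A)+\frac{|N\setminus A|}n\,q(N')-\frac{e_\theta(N\setminus A)}n.$$
We have $q_\theta(N\setminus A)\le|N\setminus A|/\sigma$. By (3), $q(N')\le2n/\sigma+2D_\theta$. By the definition of $R$, $e_\theta(N\setminus A)/n\ge4(|N\setminus A|-|R|)/\sigma$. The right side is therefore at most
$$\psi_\theta(N')-|N\setminus A|/\sigma+4|R|/\sigma+2D_\theta.$$
By Step 1, inequality (5) will follow from
$$\mathbb E'\psi_\theta(N')\le\tfrac12\,\mathbb E'\frac{W(N')}n+\mathbb E'\frac{|N\setminus A|}\sigma+CJ.\tag{7}$$

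For $v\in A$, the first two parts of the exploration and (6) give $\mu(v)\ge(\nu(v)+\varepsilon\omega)/(Cn_0)$. Apply (3) to $q_\alpha-q$ and to $e-e_\alpha$. For $\alpha\in\{\theta,\xi\}$ and any $\lambda>0$,
$$\psi_\alpha(v)\le\frac\lambda\sigma+\frac{\lambda e(v)}{n^2\mu(v)}+\frac{D_\alpha(v)}\lambda\le\frac{C\lambda}{\sigma_0(\nu(v)+\varepsilon\omega)}+\frac{D_\alpha(v)}\lambda.\tag{8}$$
Taking $\alpha=\theta$ and $\lambda=\eta$ gives $\mathbb E'\psi_\theta(N')\le C\eta m+J$. This proves (7) when $m\le\sqrt\eta$. From now on, assume $m>\sqrt\eta$.

*Step 3: The set $N'$ is close to a prefix.* Number the items of $A$ as $1,\dots,|A|$ in nonincreasing order of $\nu$. Let $\mathrm{inv}$ count the pairs $u<v$ with $u\notin N'$ and $v\in N'$. Apply (4) to $N'$, taken to be empty outside the scale. Since $q\ge1/(16\sigma_0)$ on $A$,
$$\mathbb E'\,\mathrm{inv}\le8\sigma_0\,\mathbb E'W(N').$$

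Put $k=\sigma_0\sqrt\eta$. Call an item $v$ *early* if $v\le n+\frac12-k$, *late* if $v\ge n+\frac12+k$, and *central* otherwise. Call it *misplaced* if it is early and outside $N'$, or late and inside $N'$. Let $\mathrm{mis}$ count the misplaced items of $A$.

With $n'=|N'|$, we have
$$\mathrm{inv}=\sum_{v\in N'}v-\sum_{v\le n'}v=\sum_{v\in N'\triangle[n']}\big|v-n'-\tfrac12\big|.$$
All but at most $n-n'=|N\setminus A|$ misplaced items contribute at least $k$ to the last sum. Therefore
$$\mathbb E'\,\mathrm{mis}\le\frac{16n_0}{\sqrt\eta}\,\mathbb E'\frac{W(N')}n+\mathbb E'|N\setminus A|.\tag{9}$$

*Step 4: Central items.* For every integer $v$, let $a(v)=\mathbb P'(v\text{ is early})$ and $b(v)=\mathbb P'(v\text{ is central})$. Let $B$ consist of the central items $v\in N'$ with $\nu(v)\ge a(v)/2$.

If $k\le1/2$, then $B$ is empty. Otherwise, let $\ell=\lceil2k\rceil\le4k$, and note that $a(v)+b(v)\le a(v-\ell)$. For each $v\in A$,
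$$\frac{\mathbb P'(v\in B)}{\nu(v)+\varepsilon\omega}\le\min\Big(1,\frac{2b(v)}{a(v)+\varepsilon\omega}\Big)\le C\ln\frac{a(v-\ell)+\varepsilon\omega}{a(v)+\varepsilon\omega}.$$
The function $a$ is nonincreasing with values in $[0,\omega]$. The logarithms therefore telescope to at most $\ell\ln(1+1/\varepsilon)$. By (8) with $\alpha=\theta$ and $\lambda=\eta$,
$$\mathbb E'\psi_\theta(B)\le C\eta k\ln T/\sigma_0+J\le CJ.$$

*Step 5: The other items.* By (8) with $\alpha=\xi$ and $\lambda=\varepsilon$, we have $\mathbb E'\psi_\xi(N'\setminus B)\le CJ$. Being early is determined by $\xi$. Hence (1) gives
$$\mathbb E'(\psi_\theta-\psi_\xi)(N'\setminus B)=\mathbb E'\sum_{v\in A}\chi(v)\big(\psi_\theta(v)-\psi_\xi(v)\big),\tag{10}$$
where $\chi(v)=\mathbf 1(v\in N'\setminus B)-\mathbf 1(v\text{ is early})$.

If $\chi(v)\ne0$, then either $v$ is misplaced, or $v\in N'$ and $\nu(v)<a(v)/2$. An item of the second kind satisfies
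$$\nu(v)\le a(v)-\nu(v)\le\mathbb P'(v\text{ is misplaced}).$$
Thus $\mathbb E'\sum_v|\chi(v)|\le2\,\mathbb E'\,\mathrm{mis}$. Moreover, (1) and $1+\sigma/n\le3/m$ give
$$|\psi_\theta-\psi_\xi|\le\frac6{m\sqrt{\sigma_0}}\,|\sqrt{q_\theta}-\sqrt{q_\xi}|\le\frac\eta{64m^2\sigma_0}+\frac C\eta(\sqrt{q_\theta}-\sqrt{q_\xi})^2.$$
By (2) and (9), the quantity in (10) is at most
$$\frac{\sqrt\eta}{2m}\,\mathbb E'\frac{W(N')}n+\frac\eta{32m^2}\,\mathbb E'\frac{|N\setminus A|}{\sigma_0}+CJ.$$
Since $m>\sqrt\eta$, combining this with Step 4 proves (7). This completes Claim 2 and Lemma 7. ∎

### C.4 Lower Bound

We first pass to a *block game*. It has finitely many blocks, with known rational weights $w_i>0$. An unknown vector of rational densities $f_i\in(0,1]$ is chosen from a finite set. An action $x$ selects a fraction $x_i\in[0,1]$ of each block, and has
$$r(x)=\frac{\sum_iw_ix_if_i}{\sum_iw_if_i},\qquad p(x)=\frac{\sum_iw_ix_if_i}{\sum_iw_ix_i},\qquad p(0)=1.$$
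Recall feedback is an index drawn proportionally to $w_if_i$. Precision feedback is an index $i$ drawn proportionally to $w_ix_i$, together with a $\mathrm{Bernoulli}(f_i)$ label. Hypotheses are $0/1$ vectors.

**Lemma 8.** *A lower bound on the worst-case expected regret of a block game also holds, up to an arbitrarily small additive error, for a set-learning class of the same VC dimension.*

*Proof.* Give block $i$ exactly $bw_i$ items, for a large and suitably divisible $b$. Let $S$ contain a uniformly random $f_i$-fraction of each block. Hypotheses become unions of blocks. We turn a set learner into a block learner.

Keep the set $Z$ of items shown so far, with their labels. When the set learner plays $M\ne\emptyset$, act as follows.

- With probability $|M\cap Z|/|M|$, play $0$. In a precision round, show a uniform item of $M\cap Z$ with its stored label.
- Otherwise, play the block fractions of $M\setminus Z$. In a precision round, show a uniform item of $M\setminus Z$ from the reported block, with the reported label.

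If $M=\emptyset$, play $0$. In every recall round, show a uniform unseen item of the reported block.

Given the densities and the history, $S$ is uniform among the sets consistent with $Z$, and $|Z|\le T$. Each round is thus simulated up to total variation $O(T/b)$, with a constant depending only on the game. The block learner's expected precision is at least that of $M$, minus $O(T/b)$. The same holds for recall, because
$$\Big(1-\frac{|M\cap Z|}{|M|}\Big)r(M\setminus Z)\ge r(M)-\frac{2|Z|}s.$$
Letting $b\to\infty$ proves the lemma. ∎

*Proof of Theorem 4.* We prove the two terms separately and use the class that gives the larger bound.

**The term $\sqrt T$.** Take two blocks with weights $1$ and $3$. Their densities are $1$ and $(1\pm\Delta)/3$, where $0<\Delta\le1/2$. The target weight is $s=2\pm\Delta$. The hypotheses $(1,0)$ and $(1,1)$ have gains $1/s$ and $s/4$, which differ by at least $\Delta/4$.

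The gain of $(x_1,x_2)$ is nondecreasing in $x_1$, and at $x_1=1$ it is convex in $x_2$. It is therefore at most $(1-x_2)/s+x_2s/4$. So the action loses gain at least $(1-x_2)\Delta/4$ under the plus sign, and at least $x_2\Delta/4$ under the minus sign.

One round of feedback has KL divergence $O(\Delta^2)$ between the two signs. Choose a rational $\Delta=\Theta(T^{-1/2})$ small enough that the two transcripts have total variation at most $1/2$. The two expected regrets then sum to at least $T\Delta/16$.

**The term $d^{3/5}T^{2/5}$.** For $T<1024d$, this follows from Theorem 2. Otherwise, put
$$K=\lfloor(T/d)^{2/5}\rfloor\ge16,\qquad\beta=\frac K{8T},\qquad\delta=4Kd\beta.$$
Then $\delta\le1/8$ and $T\beta\delta^2\le1/32$.

There are $d$ groups of $K$ blocks, each block of weight $\beta$. Independently in each group, one uniformly chosen block is *clean*, with density $1$. The others are *dirty*, with density $1-\delta$. One further *filler* block has density $\varphi$, and its weight is chosen so that $\sum_iw_if_i=1$. A hypothesis selects one block per group. This class has VC dimension $d$, and its best member has gain $d\beta$.

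*The gain of an action.* Let $x'$ be $x$ with the filler removed, and let $\alpha$ be the fraction of the weight of $x$ that lies in $x'$, with $\alpha=0$ if $x=0$. We claim that
$$G(x)\le\alpha G(x')+3\sqrt\varphi.$$
This is clear for $x=0$. Otherwise, if $\alpha<\sqrt\varphi$, it follows from $G(x)\le p(x)\le\alpha+\varphi$. If $\alpha\ge\sqrt\varphi$, then $x$ has weight at most $1/\sqrt\varphi$, so the filler contributes recall at most $\sqrt\varphi$. In that case the claim follows from
$$G(x)\le r(x')+\sqrt\varphi-\alpha(1-p(x'))-(1-\alpha)(1-\varphi).$$

Let $z\le\delta/4$ be the weight of $x'$, and let $\kappa$ be its dirty fraction. Then
$$G(x')\le z-\delta\kappa\le(1-\kappa)z-\kappa z-\delta\kappa/2.$$
The probability that the round shows a negative label from a dirty block is $\alpha\delta\kappa/2$.

Let $p_{gj}$ be the posterior probability that block $j$ of group $g$ is clean. The conditional expectation of $\alpha[(1-\kappa)z-\kappa z]$ is
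$$\alpha\beta\sum_{g,j}x_{gj}(2p_{gj}-1)\le\beta\sum_g\max_jp_{gj}.$$
Let $F_g$ count the negative labels seen in group $g$ over the whole run. Let $P_{g,t}$ be the probability that, before round $t$, the posterior's most likely block in group $g$ is the clean one. We have shown
$$\mathbb E\sum_tG(x_t)\le\sum_g\Big(\beta\sum_tP_{g,t}-\mathbb EF_g\Big)+3T\sqrt\varphi.\tag{11}$$

*Finding a clean block.* Fix $g$ and the clean blocks of the other groups. Consider a reference process in which every block of group $g$ is dirty, and the freed recall probability $\beta\delta$ goes to the filler. Apply the same learner and the same guessing rule to this process.

Compare it with the process in which block $j$ is clean. One recall index has $\chi^2$-divergence at most
$$\beta\delta^2/(1-\delta)+2\beta^2\delta^2\le2\beta\delta^2$$
from the reference. By Pinsker's inequality, the two sequences of $T$ recall indices can be coupled to agree with probability at least $3/4$. Share all other randomness. When the sequences agree, the runs coincide until the reference first shows a negative label in block $j$.

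Suppose the sequences agree, and the run with clean block $j$ has $F_g\le K/8$ and guesses $j$ before round $t$. Then either the reference also guesses $j$, or one of its first $\lfloor K/8\rfloor+1$ negative labels in group $g$ comes from block $j$. The law of the reference does not depend on $j$. Averaging over the clean blocks and applying Markov's inequality,
$$P_{g,t}\le\frac14+\frac{K/8+2}K+\mathbb P(F_g>K/8)\le\frac12+\frac{8\,\mathbb EF_g}K.$$

Since $8\beta T=K$, the terms $\mathbb EF_g$ cancel in (11). The expected total gain is at most $d\beta T/2+3T\sqrt\varphi$. The expected regret is therefore at least
$$\frac{dK}{32}-\frac32T\sqrt\varphi.$$
Taking $\varphi$ small and applying Lemma 8 completes the proof. ∎
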